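\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{A Short Proof of the Stability Criterion for a Phase Model\\ with Large Time Delayed Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the phase model for two identical oscillators with delayed coupling and a continuously differentiable interaction function. Al-Darabsah and Campbell determined the linear stability of its phase-locked solutions through a case analysis of the characteristic equation. We give a shorter proof of their full classification. One application of the Cauchy--Schwarz inequality shows that every nonreal characteristic root has negative real part, whatever the signs of the coefficients and the size of the delay. The real roots are then handled by one identity and one test point. We also count the unstable roots, of which there are at most two.
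\end{abstract}

\section{Introduction}

Oscillators in neural, chemical and engineered networks interact through signals that take time to travel. If the interaction is weak, each oscillator can be described by its phase alone. A short delay then appears only as a phase shift, and the reduced model is a system of ordinary differential equations \cite{CK}. Izhikevich \cite{Izh} showed that a delay comparable to the reciprocal of the coupling strength survives the reduction. The stability of a phase-locked solution is then governed by a transcendental equation, which in general has infinitely many roots.

Schuster and Wagner \cite{SW} studied two delayed phase oscillators with sinusoidal coupling. Earl and Strogatz \cite{ES} allowed a general interaction function and found the stability criterion for the synchronous solution of networks in which all oscillators receive the same number of inputs. Al-Darabsah and Campbell \cite{AC} treated every phase-locked solution of two identical oscillators with a general interaction function. Their characteristic equation is
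\begin{equation}\label{char0}
(\lambda+\eta a)(\lambda+\eta b)-\eta^2ab\,e^{-2\lambda}=0,
\end{equation}
where $\eta>0$ is the delay and the real numbers $a,b$ are scaled slopes of the interaction function. Their main result \cite[Propositions 3.1--3.6]{AC} describes the roots of \eqref{char0} for all values of these parameters. It implies that the solution is linearly stable precisely when
\begin{equation}\label{crit}
a+b>0\qquad\text{and}\qquad a+b+2\eta ab>0.
\end{equation}
The proof in \cite{AC} is divided according to the signs of $ab$, $a+b$ and $a+b+2\eta ab$. Complex roots are excluded by three different arguments: a comparison of moduli, a disc estimate based on an integral representation, and a separation of real and imaginary parts. Positive roots are found by comparing two graphs in three further cases.

Two other lines of work are close to ours. Jolly et al.\ \cite[Section III\,B]{JNRIC} treat the in-phase and anti-phase solutions, for which $a=b$ and \eqref{char0} factors, by excluding imaginary roots and then examining real ones. They compute the stability of the other solutions numerically. Also, after division by $\lambda$, equation \eqref{char0} is the characteristic equation of a scalar equation with distributed delay. The stability region for such equations was determined by Funakubo, Hara and Sakata \cite{FHS,HS}, in a larger parameter range where imaginary roots do occur. We use none of these results.

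Our goal is to prove the classification of \cite{AC} with a single argument for the complex roots. For $ab\ne0$ and $\lambda\neq0$, we write \eqref{char0} as
\[
\Big(\frac1\lambda+\frac1{\eta a}\Big)\Big(\frac1\lambda+\frac1{\eta b}\Big)=\Big(\frac{e^{-\lambda}}{\lambda}\Big)^2 .
\]
The two factors on the left have the same imaginary part, which does not depend on $a$ or $b$. Comparing imaginary parts therefore eliminates all the parameters at once, and shows that no nonreal root lies in the closed right half-plane. This property is stated in \cite[Section 3.2]{AC}, although the propositions there do not rule out nonreal roots with positive real part in the unstable cases with $ab\neq0$. We prove it first, and what remains is a short exercise in one real variable.

Section \ref{sec:model} introduces the phase model and its phase-locked solutions. Section \ref{sec:stab} contains the proof of the classification, and Section \ref{sec:conc} discusses the result.

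\section{Phase Model}\label{sec:model}

Let $\Omega>0$ be the natural frequency of the oscillators, $\epsilon>0$ the coupling strength and $\tau>0$ the delay, and put $\eta=\epsilon\Omega\tau$. We take as our starting point the phase model of \cite{AC},
\begin{equation}\label{model}
\begin{aligned}
\varphi_1'(t)&=\Omega^{-1}H\big(\varphi_2(t-\eta)-\varphi_1(t)-\Omega\tau\big),\\
\varphi_2'(t)&=\Omega^{-1}H\big(\varphi_1(t-\eta)-\varphi_2(t)-\Omega\tau\big),
\end{aligned}
\end{equation}
where $H:\mathbb R\to\mathbb R$ is $2\pi$-periodic and continuously differentiable. Its derivation from weakly coupled limit cycle oscillators can be found in \cite{Izh,AC}. All our statements concern \eqref{model} itself.

A \emph{phase-locked solution} has the form $\varphi_1=\omega t$, $\varphi_2=\omega t+\psi$. It is \emph{in-phase} if $\psi=0$, \emph{anti-phase} if $\psi=\pi$, and \emph{out-of-phase} for other $\psi\in[0,2\pi)$. The pair $(\omega,\psi)$ gives a solution exactly when
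\begin{equation}\label{lock}
F(\omega,\psi)=F(\omega,-\psi)=0,\qquad
F(\omega,\psi):=\omega-\Omega^{-1}H(\psi-\omega\eta-\Omega\tau).
\end{equation}
For completeness we include the existence results of \cite{AC}, with explicit bounds on the delay. They are not needed in Section \ref{sec:stab}.

\begin{proposition}[Existence]\label{prop:exist}
If $(\omega,\psi)$ solves \eqref{lock}, so does $(\omega,2\pi-\psi)$. For each $\psi\in\{0,\pi\}$ there is at least one solution $\omega$. There is exactly one if $\epsilon\tau\max|H'|<1$, and there are at least $N$ if $\epsilon\tau(\max H-\min H)>2\pi N$.
\end{proposition}

\begin{proof}
The symmetry follows from the periodicity of $H$. For $\psi\in\{0,\pi\}$ the two equations in \eqref{lock} coincide, and they have a solution because $F\to\pm\infty$ as $\omega\to\pm\infty$. It is unique if $\epsilon\tau\max|H'|<1$, since then $F_\omega=1+\epsilon\tau H'>0$.

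The last hypothesis means that $[\min H/\Omega,\max H/\Omega]$ contains $N$ disjoint closed intervals of length $2\pi/\eta$. As $\omega$ crosses one of them, the argument of $H$ covers a full period. We have $F\le0$ where $H$ is maximal and $F\ge0$ where $H$ is minimal, so each interval contains a zero of $F$.
\end{proof}

\section{Stability}\label{sec:stab}

Fix a solution $(\omega,\psi)$ of \eqref{lock}, and set
\[
a=\Omega^{-1}H'(\psi-\omega\eta-\Omega\tau),\qquad
b=\Omega^{-1}H'(-\psi-\omega\eta-\Omega\tau).
\]
Small perturbations satisfy, to first order,
\[
u_1'(t)=a\big(u_2(t-\eta)-u_1(t)\big),\qquad
u_2'(t)=b\big(u_1(t-\eta)-u_2(t)\big).
\]
This system has a nonzero solution proportional to $e^{\lambda t/\eta}$ exactly when $\lambda$ solves \eqref{char0}. With
\[
\alpha=\eta a,\qquad \beta=\eta b,\qquad p=\alpha+\beta,\qquad q=\alpha+\beta+2\alpha\beta,
\]
the left side of \eqref{char0} is
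\begin{equation}\label{char}
\Delta(\lambda)=(\lambda+\alpha)(\lambda+\beta)-\alpha\beta e^{-2\lambda}
=\lambda(\lambda+p)+\alpha\beta\big(1-e^{-2\lambda}\big).
\end{equation}
The root $\lambda=0$ comes from shifting both phases by the same constant. We use the stability test of \cite{AC}: the solution is \emph{linearly stable} if this root is simple and all other roots have negative real part, and \emph{linearly unstable} if some root has positive real part.

In the next three propositions $\alpha$ and $\beta$ are arbitrary real numbers.

\begin{proposition}\label{prop:complex}
Every nonreal root of $\Delta$ has negative real part.
\end{proposition}

\begin{proof}
Suppose that $\lambda=x+iy$ is a root with $x\ge0$ and $y\neq0$. Since $\lambda(\lambda+p)\ne0$, the second form of \eqref{char} shows that $\alpha\beta\ne0$ and $e^{-2\lambda}\ne1$. Put
\[
z=\frac1\lambda+\frac1\alpha,\qquad w=\frac1\lambda+\frac1\beta,\qquad \zeta=\frac{e^{-\lambda}}{\lambda}.
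\]
The first form of \eqref{char} gives $\zeta^2=zw$. Since $|zw|\ge\Re(z\bar w)$,
\begin{equation}\label{CS}
2(\Im\zeta)^2=|zw|-\Re(zw)\ \ge\ \Re(z\bar w)-\Re(zw)=2\Im z\,\Im w .
\end{equation}
Now $\Im z=\Im w=-y/|\lambda|^2$ and $\Im\zeta=-e^{-x}(y\cos y+x\sin y)/|\lambda|^2$. Hence \eqref{CS} yields
\[
e^x\le\Big|\cos y+x\,\frac{\sin y}{y}\Big|\le|\cos y|+x .
\]
As $e^x>1+x$ for $x>0$, this forces $x=0$ and $|\cos y|=1$. Then $e^{-2\lambda}=1$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:real}
$\Delta$ has a positive root if and only if $p<0$ or $q<0$.
\end{proposition}

\begin{proof}
For $x>0$, equation \eqref{char} reads
\begin{equation}\label{convex}
\frac{\Delta(x)}{x}=x+(1-\theta)p+\theta q,\qquad \theta=\frac{1-e^{-2x}}{2x}\in(0,1).
\end{equation}
So there is no positive root when $p,q\ge0$.

For the converse, $\Delta(x)\to+\infty$ as $x\to+\infty$, so it suffices to find $x>0$ with $\Delta(x)<0$. If $q<0$, any small $x$ will do, because $\Delta(0)=0$ and $\Delta'(0)=q$. If $p<0$, take $x=-p/2$. Then $\alpha\beta\le p^2/4=x^2$, and
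\[
\Delta(x)\le-x^2+x^2\big(1-e^{-2x}\big)<0. \qedhere
\]
\end{proof}

\begin{proposition}\label{prop:zero}
The root $\lambda=0$ is simple if $q\ne0$ and double if $q=0$.
\end{proposition}

\begin{proof}
We have $\Delta'(0)=q$ and $\Delta''(0)=2-4\alpha\beta$. If both vanished, then $\alpha\beta=1/2$ and $p=-1$, contrary to $p^2\ge4\alpha\beta$.
\end{proof}

Since $p=\eta(a+b)$ and $q=\eta(a+b+2\eta ab)$, these propositions give the classification.

\begin{theorem}\label{thm}
Let $a,b\in\mathbb R$ and $\eta>0$.
\begin{enumerate}
\item[i.] All nonreal roots of \eqref{char0} have negative real part.
\item[ii.] If $a+b<0$ or $a+b+2\eta ab<0$, there is a positive real root. Otherwise every nonzero root has negative real part.
\item[iii.] Zero is a double root if $a+b+2\eta ab=0$, and a simple root otherwise.
\end{enumerate}
A phase-locked solution of \eqref{model} is linearly stable if and only if \eqref{crit} holds.
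\end{theorem}

\begin{proof}
Parts i--iii restate Propositions \ref{prop:complex}--\ref{prop:zero}. They show that linear stability is equivalent to $p\ge0$ and $q>0$. Here $p=0$ is impossible, since it gives $q=-2\alpha^2\le0$.
\end{proof}

\begin{remark}
The following table shows how each statement of \cite{AC} is recovered, including the boundary cases. We use the numbering of the arXiv version.
\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|l|l|l|}
\hline
In \cite{AC} & Hypothesis & Conclusion & Reason\\ \hline
3.1 & $ab=0$ & the roots are $0$ and $-p$ & \eqref{char}\\ \hline
3.2\,i & $ab>0$, $p<0$ & a positive root & ii\\ \hline
3.2\,ii & $ab<0$, $p\le0$ & a positive root & ii, as $q<0$\\ \hline
3.2\,iii & $ab<0$, $p>0$, $q<0$ & a positive root & ii\\ \hline
3.3 & $ab>0$, $p>0$ & no root with $\Re\lambda>0$ & ii, as $q>0$\\ \hline
3.4 & $ab\ne0$ & zero is double at $\eta=\eta^*$, else simple & iii\\ \hline
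3.5 & $ab<0$, $p>0$, $q\ge0$ & no root with $\Re\lambda>0$ & ii\\ \hline
3.6 & none & no nonzero imaginary root & i\\ \hline
\end{tabular}
\end{center}
Here $\eta^*=-(a+b)/(2ab)$, which is positive exactly when $ab$ and $a+b$ have opposite signs.
\end{remark}

\begin{remark}
For in-phase and anti-phase solutions $a=b$. They are therefore linearly stable if $a>0$ and linearly unstable if $a<0$. Replacing $\psi$ by $2\pi-\psi$ exchanges $a$ and $b$, so paired out-of-phase solutions have the same stability. If $2\eta|ab|<|a+b|$, then \eqref{crit} reduces to $a+b>0$, which is the form of the small delay criterion in \cite{CK}.
\end{remark}

\begin{remark}[Number of unstable roots]\label{rem:count}
Counted with multiplicity, the number of roots with positive real part is $0$ if $p,q\ge0$, is $2$ if $p<0<q$, and is $1$ otherwise.

Indeed, these roots are real by Proposition \ref{prop:complex}. Either $\Delta$ is a quadratic polynomial or $\Delta'''(x)=8\alpha\beta e^{-2x}$ never vanishes, so by Rolle's theorem $\Delta$ has at most three real roots. Thus at most two are positive, and at most one if $q=0$. If $q\ne0$, then $\Delta$ has the sign of $q$ just to the right of $0$ and is positive for large $x$. The number of positive roots is then even for $q>0$ and odd for $q<0$. Proposition \ref{prop:real} decides the remaining alternatives.
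\end{remark}

\section{Conclusions}\label{sec:conc}

We have reproved the linear stability classification of Al-Darabsah and Campbell \cite{AC} for all real $a,b$ and all $\eta>0$. The simplification comes from Proposition \ref{prop:complex}, which replaces the three arguments for complex roots and also applies in the unstable cases. Inequality \eqref{CS} is just the Cauchy--Schwarz inequality in the plane, and the new step is the form of the characteristic equation to which it is applied. Identity \eqref{convex} is a rearrangement, on the real axis, of the integral representation used in \cite[Proposition 3.5]{AC}.

The argument depends on $\alpha$ and $\beta$ being real. For general real $p$ and $c$, the function $\lambda(\lambda+p)+c(1-e^{-2\lambda})$ considered in \cite{FHS,HS} (there divided by $\lambda$) can have nonzero imaginary roots. An example is $\lambda=i\pi/2$ with $p=0$ and $c=\pi^2/8$. In the phase model \eqref{model} this cannot happen, so a phase-locked solution can lose linear stability only through a double root at zero. The nonlinear behaviour at such points, which \cite{AC} explores by heuristic arguments and numerically, is outside the scope of the theorem.

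\end{document}
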